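# Exact Derivative Orders for Detecting and Isolating Link Failures in Networks of Identical MIMO LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many output derivatives are needed to detect and isolate link failures from their jumps. The setting is a known, positively weighted, directed network of $N$ identical multi-input multi-output LTI systems, with unknown state and unknown, sufficiently smooth inputs at all nodes. For almost every state, a failed link whose head is at distance $d$ from a sensor causes its first jump there at order $\kappa_{d+1}$. This is the relative degree of the $(d+1)$-th power of the agent's coupling transfer matrix, and the previously known value $r(d+1)$ is in general only a lower bound for it. We characterize all sequences $(\kappa_\ell)$ that occur. We then show that the jumps distinguish two changes of the network matrix, at almost every operating point, exactly from order $\kappa_{\sigma+1}$ on, where $\sigma$ does not depend on the agents. Finally, for generic weights and a non-nilpotent coupling transfer matrix, we compute in $O(N^4)$ operations a minimum-cost sensor set that detects any single-link failure and names its head. The jumps cannot reveal more about the link.

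## I. Introduction

Power grids, vehicle formations and other engineered networks depend on links that can fail without warning, and usually only a few of their nodes are measured. Fault detection and isolation (FDI) asks whether a failure has occurred, and where. An abrupt failure leaves the state continuous but makes some output derivatives jump. These jumps can be read without knowing the state or the inputs.

Rahimian and Preciado [1], [2] built an FDI method on this observation. For identical multi-input multi-output (MIMO) agents, Theorem 1 of [1] shows that no jump occurs below order $r(d+1)$, and gives an expression for the jump at that order. Here $r$ is the least relative degree in the agent's transfer matrix and $d$ is the distance from the head of the link to the sensor. That expression can vanish identically, even for double integrators (Example 1). The theorem then does not say at which order, or whether, the failure appears.

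Input–output maps are also related to distances in [3] for single-input single-output agents, and in [4] for a class of nonlinear agents. Zhang et al. [5] give necessary and sufficient graph conditions for generic detectability and isolability in MIMO networks. They compare responses from a common initial state under zero or known inputs, and their conditions do not concern derivative orders. Their sensor placement, like that of [1], is a greedy approximation. The states from which a topology change cannot be discerned are studied in [6], [7].

This paper gives the exact orders for arbitrary identical LTI agents, with a known model and unknown smooth inputs at all nodes. Theorem 1 finds the first jump for almost every state, and Theorem 2 describes every possible dependence of its order on distance. Theorem 3 gives the least order at which any rule based on jumps can distinguish two failures almost everywhere, with any number of links involved. For single links and generic weights, Theorem 4 expresses this order through path lengths. Theorem 5 then solves the sensor placement problem for locating the head exactly, when the weights are generic and the coupling transfer matrix is not nilpotent.

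Several ideas come from earlier work. The walk expansion is that of [1]. Garoufalidis [8] used the Skolem–Mahler–Lech theorem to obtain eventual periodicity in the degrees of recurrent sequences, and we use it in the same way. The relation between generic orders of minors and shortest disjoint paths is due to van der Woude [9]. Disjoint-path requirements appear in sensor location for diagnosis [10] and in source location [11]. Our requirement is different, since two nodes need disjoint paths only when they are equally far from the sensors.

Section II sets up the model and the problems. Section III contains the results on jumps, and Section IV those on sensor placement. Section V gives examples and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

We write $e_i$ for a standard basis vector and $\operatorname{im}$ for the column space. The *order* of a matrix of power series is the least exponent with a nonzero coefficient, and $\operatorname{ord}0=\infty$. Rational matrices in $s$ are expanded in $\epsilon=1/s$, so their order is the least relative degree of their entries.

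### A. Weighted Digraphs

The network is a digraph on $\{1,\dots,N\}$ without self-loops. A link $(j,i)$ has *tail* $j$, *head* $i$ and weight $g_{ij}>0$. The other off-diagonal entries of $G=[g_{ij}]$ are zero. The diagonal is arbitrary, which allows Laplacian coupling. Paths may have length zero, and "disjoint" means vertex-disjoint. A *sink component* is a strongly connected component that no link leaves. Expanding $G^k$ over walks gives

$$[G^k]_{pi}=0\ \text{ for }k<\operatorname{dist}(i,p),\qquad [G^k]_{pi}>0\ \text{ for }k=\operatorname{dist}(i,p).\tag{1}$$

### B. Network Model

As in [1], the agents obey

$$\dot x_i=Ax_i+B\Big(\sum_q g_{iq}\Gamma y_q+w_i\Big),\qquad y_i=Cx_i,\tag{2}$$

with $x_i\in\mathbb R^n$, $w_i\in\mathbb R^m$ and $y_i\in\mathbb R^o$. Let $H(s)=C(sI-A)^{-1}B\neq0$ and $r=\operatorname{ord}H$. We take $C$ to have full row rank. This loses nothing: factor $C=VC'$ with $V$ injective and $C'$ onto, and replace $(C,\Gamma)$ by $(C',\Gamma V)$.

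A *failure* is a real $N\times N$ matrix $F$. At time $t_f$ the matrix $G$ is replaced by $G-F$, and the state stays continuous. The case $F=0$ means no failure. The *single-link failure* of $(j,i)$ is $F=g_{ij}e_ie_j^T$, or $F=g_{ij}e_i(e_j-e_i)^T$ under Laplacian coupling. Simultaneous failures are sums of these.

### C. The Order Sequence

The *coupling transfer matrix* is $K(s)=H(s)\Gamma$. Its *order sequence* and leading coefficients are

$$\kappa_\ell=\operatorname{ord}K^\ell,\qquad Q_\ell=\lim_{s\to\infty}s^{\kappa_\ell}K(s)^\ell\quad(\text{for }\kappa_\ell<\infty).$$

We set $\kappa_\infty=\infty$. Since $\kappa_{a+b}\ge\kappa_a+\kappa_b$ and $\kappa_1\geq r\ge1$, the sequence increases strictly as long as it is finite.

### D. Detection and Isolation Problems

Fix a set $S$ of sensor nodes and an integer $M\ge1$. The inputs are unknown and of class $C^{M-1}$ near $t_f$. The jumps

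$$\Delta_{p,k}=y_p^{(k)}(t_f^+)-y_p^{(k)}(t_f^-),\qquad p\in S,\quad 0\le k\le M,$$

form the *signature*. For fixed $F$, the signature is a linear function of the *operating point*

$$\xi=\big(x(t_f),w(t_f),\dots,w^{(M-1)}(t_f)\big).$$

The image of this function is the *signature space* $\mathcal J_F$.

**Definition 1 (Distinguishability).** A finite family of failures is *distinguishable at order $M$* if some function of the signature returns the true failure, for each member of the family and for Lebesgue-almost every $\xi$.

Detection of $F$ corresponds to the family $\{0,F\}$. The function may depend on $G$ and on the agent model, but not on $\xi$.

## III. Failure Detection and Isolation

### A. The First Jump at a Sensor

**Theorem 1 (Exact Order of the First Jump).** *Let $F$ be a failure and $p$ a node. Let $\delta$ be the least $\ell\ge0$ for which row $p$ of $G^\ell F$ is nonzero, with $\delta=\infty$ if there is none. For $k\le M$,*

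$$\Delta_{p,k}=\begin{cases}0,&k<\kappa_{\delta+1},\\[2pt] -Q_{\delta+1}\sum_q[G^\delta F]_{pq}\,y_q(t_f),&k=\kappa_{\delta+1}.\end{cases}$$

*The second expression is nonzero for all states $x(t_f)$ outside a proper subspace. For the single-link failure of $(j,i)$ we have $\delta=d:=\operatorname{dist}(i,p)$, and this expression is*

$$-g_{ij}[G^d]_{pi}\,Q_{d+1}\,y_j(t_f),\tag{3}$$

*with $y_j-y_i$ in place of $y_j$ under Laplacian coupling.*

**Remark 1.** Since $\kappa_{d+1}\ge r(d+1)$, this contains the vanishing statement of [1, Theorem 1]. When equality holds, (3) is the jump computed there, after correcting a sign, the exponent of $G$ and a repeated factor $\Gamma$ in the arXiv version.

### B. The Possible Order Sequences

**Theorem 2 (Classification of Order Sequences).**

*(a) Every finite $\kappa_\ell$ satisfies $r\ell\le\kappa_\ell\le n\ell$. The equality $\kappa_\ell=r\ell$ holds for all $\ell$ if and only if $\lim_{s\to\infty}s^rK(s)$ is not nilpotent.*

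*(b) If $K$ is nilpotent, then $\kappa_\ell=\infty$ for $\ell\ge o$. Otherwise, write $\det(\zeta I-K)=\zeta^o+\sum_{k=1}^oa_k\zeta^{o-k}$ and let $\rho=\min_k(\operatorname{ord}a_k)/k$. Then*

$$\rho\ell-(o-1)(\rho-\kappa_1)\le\kappa_\ell\le\rho\ell\qquad(\ell\ge1),\tag{4}$$

*and $\kappa_\ell-\rho\ell$ is eventually periodic.*

*(c) A sequence $(k_\ell)_{\ell\ge1}$ in $\{1,2,\dots,\infty\}$ is the order sequence of some agent if and only if both of the following hold:*

- *$k_{a+b}\ge k_a+k_b$ for all $a,b\ge1$;*
- *there are positive integers $P,R$ with $k_{\ell+P}=k_\ell+R$ for all large $\ell$.*

*The agent can always be chosen with $r=1$.*

**Remark 2.** The average number of derivatives per hop is thus the rational number $\rho$. By (c), it can be arbitrarily larger than $r$.

### C. The Order Needed for Isolation

Let $E_S$ be the matrix that selects the rows indexed by $S$. Let $\Theta_\ell(F)$ be the block lower triangular Toeplitz matrix with first block column $E_SF,\,E_SGF,\dots,E_SG^\ell F$.

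**Definition 2 (Separation Index).** The index $\sigma(F,F')$ is the least $\ell\ge0$ with $\operatorname{im}\Theta_\ell(F)\ne\operatorname{im}\Theta_\ell(F')$. It is $\infty$ if there is no such $\ell$.

**Theorem 3 (Exact Order for Detection and Isolation).** *Let $F,F'$ be any two failures and let $\sigma=\sigma(F,F')$.*

*(a) $\mathcal J_F\ne\mathcal J_{F'}$ if and only if $M\ge\kappa_{\sigma+1}$.*

*(b) A finite family is distinguishable at order $M$ if and only if its signature spaces are pairwise distinct. In that case, among the spaces that contain the observed signature, choose one of least dimension. This rule errs only on a finite union of proper subspaces of operating points.*

*(c) Either $\sigma\le N-1$ or $\sigma=\infty$.*

**Remark 3.** The agents enter only through $\kappa$, while the network, the sensors and the failures enter only through $\sigma$. By (c) and Theorem 2(a), derivatives of order above $nN$ are never needed.

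### D. Single-Link Failures

Write $d_i=\operatorname{dist}(i,S)$. For $i\ne i'$, let $\lambda(i,i')$ be the least total length of two disjoint paths to $S$, one from $i$ and one from $i'$. It is $\infty$ if there are no such paths.

**Theorem 4 (Separation Index from Path Lengths).** *Let $F,F'$ be single-link failures with heads $i,i'$. Then $\sigma(F,0)=d_i$, and:*

*(a) if $i=i'$ or $d_i=d_{i'}=\infty$, then $\sigma(F,F')=\infty$;*

*(b) if $d_i\ne d_{i'}$, then $\sigma(F,F')=\min(d_i,d_{i'})$;*

*(c) if $i\ne i'$ and $d_i=d_{i'}<\infty$, then $\sigma(F,F')\ge\lambda(i,i')-d_i$.*

*Equality holds in (c) for all link weights outside a proper algebraic set that depends only on the digraph.*

We call the weights outside this set *generic*. By (a), when the inputs at all nodes are unknown, jumps cannot distinguish links with a common head.

## IV. Optimal Sensor Placement

In this section $K$ is not nilpotent, and a sensor at node $v$ costs $\gamma_v\ge0$.

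### A. Locating Sets

Call $S$ *locating* if, at some order, a function of the signature detects every single-link failure and names its head, and reports no failure when $F=0$, in each case for almost every $\xi$.

**Problem 1 (Placement).** Find a locating set of minimum cost.

Let $D$ be the subgraph induced by the nodes that are heads of links. A path from a head stays in $D$, so sensors elsewhere are useless, and we work in $D$ from now on. For generic weights, Theorems 3 and 4 show that $S$ is locating if and only if the following holds, in which case order $\kappa_N$ suffices.

> **(L)** Every node reaches $S$, and any two nodes at the same distance from $S$ have disjoint paths to $S$.

**Remark 4.** The test in [1] uses only the orders of the first jumps, so it needs distinct vectors $(\operatorname{dist}(i,p))_{p\in S}$ for distinct heads. On connected undirected graphs, minimizing $|S|$ under that requirement is the NP-hard metric dimension problem [12]. Our rule also uses the values of the jumps, and for this it needs to know the weights.

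### B. Dominators and Shadows

A set satisfying (L) meets every sink component. Fix a set $S_0$ with one node from each sink component, and consider sets $S\supseteq S_0$.

A node $v$ *dominates* $x$ if every path from $x$ to $S_0$ contains $v$. Domination is the ancestor relation of a rooted forest; see [13], applied after adding a common sink and reversing the links. Let $\mathcal T_v$ be the subtree rooted at $v$ and $\mathcal T_v^\circ=\mathcal T_v\setminus\{v\}$. For $u\in\mathcal T_v$, let $[v,u]$ be the set of nodes on the tree path from $v$ to $u$.

The *shadow* $\mathcal U_v$ is the set of nodes $x\ne v$ all of whose paths to $S$ contain $v$. Call $v$ *unbranched* if at most one child of $v$ lies in $\mathcal U_v$.

**Claim 1 (Local Form of (L)).** *A set $S\supseteq S_0$ satisfies (L) if and only if every node is unbranched.*

### C. An Exact Routine

For $u\in\mathcal T_v$, let $f(v,u)$ be the least cost of a set $Z\subseteq\mathcal T_v^\circ$ such that, with $S=S_0\cup Z$, every node of $\mathcal T_v$ is unbranched and $\mathcal U_v\subseteq[v,u]$. The set $Z=\mathcal T_v^\circ$ always qualifies. Put $f(v)=\min_uf(v,u)$.

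Let $D_v$ be the digraph on the children of $v$ with an arc $c\to c'$ whenever $c$ has a link into $\mathcal T_{c'}$. For $u\ne v$, let $c_u$ be the child with $u\in\mathcal T_{c_u}$, and let $D_{v,u}=D_v-c_u$. Let $D_{v,v}=D_v$.

For a child $c$ and a node $u'\in\mathcal T_c$, a set $X$ of children *bypasses* $(c,u')$ if some member of $X$ has a link into $\mathcal T_c\setminus[c,u']$. Each sink component $X$ of $D_{v,u}$ receives a price $\operatorname{pr}(X)$. The price is $0$ if $u\ne v$ and $X$ bypasses $(c_u,u)$. Otherwise it is the least of the numbers

$$\gamma_c\quad(c\in X),\qquad f(c,u')-f(c)\quad(c\in X,\ X\text{ bypasses }(c,u')).$$

Define

$$h(v,u)=f(c_u,u)+\sum_{c\in D_{v,u}}f(c)+\sum_X\operatorname{pr}(X),\tag{5}$$

where the first term is omitted for $u=v$.

**Claim 2 (Recurrence).** $f(v,u)=\min_{u'\in[v,u]}h(v,u')$.

**Routine 1 (Minimum-Cost Locating Set).**

1. For each sink component and each node $\omega$ in it, take any $S_0$ containing $\omega$. Compute $f(\omega)$ from the leaves upward by Claim 2.
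2. In each sink component, keep a node that minimizes $\gamma_\omega+f(\omega)$. These nodes form $S_0$.
3. Return the union of $S_0$ with an optimal set for $f(v)$, for each root $v$ of the resulting forest.

**Theorem 5 (Optimal Placement in Polynomial Time).** *If $K$ is not nilpotent and the link weights are generic, Routine 1 solves Problem 1 in $O(N^4)$ arithmetic operations.*

## V. Examples and Discussions

**Example 1 (Order Sequences).** Double integrators that output position and velocity and are coupled through position have

$$K=\begin{pmatrix}s^{-2}&0\\ s^{-1}&0\end{pmatrix},\qquad r=1,\qquad\kappa_\ell=2\ell-1.$$

The first jump has order $2d+1$, which exceeds $r(d+1)$ for every $d\ge1$.

If $H=\operatorname{diag}(s^{-1},s^{-2})$ and $\Gamma$ swaps the two channels, then $K^2=s^{-3}I$ and $\kappa_\ell=\lfloor3\ell/2\rfloor$.

Finally, take $\theta=\pi/P$ with $P\ge2$, and

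$$K=s^{-2}\begin{pmatrix}\cos\theta&-s\sin\theta\\ s^{-1}\sin\theta&\cos\theta\end{pmatrix}.$$

Then $\kappa_\ell=2\ell$ if $P$ divides $\ell$, and $\kappa_\ell=2\ell-1$ otherwise. Both bounds in (4) are attained, and agents of fixed size can have any period.

**Example 2 (Isolation after the First Jump).** Let heads $i,i'$ both link to a node $a$, which links to two sensors $p,p'$. Add a separate path of length $q\ge2$ from $i'$ to $p'$. Both heads first appear at order $\kappa_3$ at both sensors, so first-jump orders cannot separate them. Here $\lambda=q+2$. For generic weights, the two failures become distinguishable exactly at order $\kappa_{q+1}$.

**Example 3 (Complete Digraphs).** Let $N\ge3$. First-jump orders require $N-1$ sensors, because two unmeasured nodes have the same distances to all sensors. With generic weights and $\kappa_2<\infty$, Theorems 3 and 4 show that any two sensors locate every head at order $\kappa_2$.

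**Example 4 (Unit Weights).** Genericity cannot be dropped from Theorem 5 unless P = NP. Given an undirected graph, build the following network, with unit weights, unit costs and zero diagonal:

- for each vertex $u$, a link $u\to u^*$;
- for each edge $e=uv$, links $a_e\to u,v$, a link $b_e\to h_e$, and links $h_e\to u^*,v^*$;
- one further node with links to all the others.

Every $u^*$ must be a sensor. With these sensors alone, the columns of $E_S(I-zG)^{-1}$ at $u^*$, $u$ and $h_e$ are $e_{u^*}$, $ze_{u^*}$ and $z(e_{u^*}+e_{v^*})$. The columns at $a_e$ and $b_e$ both equal $z^2(e_{u^*}+e_{v^*})$.

By Appendix D, the only pairs of heads with $\sigma=\infty$ are therefore the pairs $a_e,b_e$. A further sensor separates such a pair exactly when it lies in $\{u,v,a_e,b_e,h_e\}$. The optimum is thus the number of vertices plus the size of a minimum vertex cover, which is NP-hard to compute.

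## VI. Conclusions

For identical LTI agents with unknown smooth inputs, one sequence $\kappa$ converts network indices into the exact derivative orders needed for detection and isolation at almost every operating point. All such sequences have been characterized. For single links, generic weights and non-nilpotent $K$, a cheapest sensor set that locates the head can be computed exactly. These results assume exact derivatives and a known model. Noisy measurements and heterogeneous MIMO agents are not covered.

## Appendix: Proofs for the Main Results

### A. Theorem 1: Exact Order of the First Jump

Work in $\mathcal R=\mathbb R[\epsilon]/(\epsilon^{M+1})$. Put

$$X_q^\pm=\sum_{k\le M}x_q^{(k)}(t_f^\pm)\epsilon^k,\qquad Y_q^\pm=CX_q^\pm,\qquad W_q=\sum_{k<M}w_q^{(k)}(t_f)\epsilon^k.$$

Let $G^-=G$ and $G^+=G-F$. Differentiating (2) up to $M-1$ times on each side of $t_f$ gives

$$X_q^\pm=x_q(t_f)+\epsilon\Big[AX_q^\pm+B\Big(\sum_{q'}g^\pm_{qq'}\Gamma Y_{q'}^\pm+W_q\Big)\Big].$$

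Since $H=\epsilon C(I-\epsilon A)^{-1}B$, it follows that

$$Y_q^\pm=Y_q^0+K\sum_{q'}g^\pm_{qq'}Y_{q'}^\pm,\qquad Y_q^0=C(I-\epsilon A)^{-1}x_q(t_f)+HW_q.$$

Define the finite-dimensional real space

$$\mathcal Y=\{C(I-\epsilon A)^{-1}x+HW:\ x\in\mathbb R^n,\ W\in\mathcal R^m\}\subseteq\mathcal R^o.$$

Multiplication by $K$ is nilpotent on $\mathcal R^o$, and $K\mathcal Y\subseteq H\mathcal R^m\subseteq\mathcal Y$. So $\mathcal Y$ is a module over $\mathbb R[[z]]$, with $z$ acting as $K$.

In this notation, $(I-zG^\pm)Y^\pm=Y^0$. As $\xi$ varies, $Y^0$ ranges over all of $\mathcal Y^N$. The matrix $I-zG^+$ is invertible over $\mathbb R[[z]]$, so $Y^+$ also ranges over all of $\mathcal Y^N$. Subtracting the two equations gives

$$Y^+-Y^-=-z(I-zG)^{-1}FY^+.\tag{6}$$

Row $p$ of (6) reads

$$\sum_{k\le M}\Delta_{p,k}\epsilon^k=-\sum_{\ell\ge\delta}K^{\ell+1}\sum_q[G^\ell F]_{pq}Y_q^+.$$

Every term has order at least $\kappa_{\delta+1}$. If this number is finite, the terms with $\ell>\delta$ have strictly larger order. The constant coefficient of $Y_q^+$ is $y_q(t_f)$, and the formula follows.

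The resulting linear function of $x(t_f)$ is nonzero, because $Q_{\delta+1}\ne0$, row $p$ of $G^\delta F$ is nonzero, and $C$ is onto. The single-link case follows from (1). ∎

### B. Theorem 2: Classification of Order Sequences

(a) The coefficient of $\epsilon^{r\ell}$ in $K^\ell$ is $(\lim s^rK)^\ell$, and all lower coefficients vanish. This gives the lower bound and the criterion for equality. The matrix $K^\ell$ is realized by a cascade with $n\ell$ states. If it is nonzero, the Cayley–Hamilton theorem shows that one of its first $n\ell$ Markov parameters is nonzero.

(b) The nilpotent case follows from Cayley–Hamilton. Otherwise $\rho$ is finite, and $\rho\ge\kappa_1$ because $\operatorname{ord}a_k\ge k\kappa_1$. Let $\tau=\epsilon^{1/\nu}$, where $\nu$ is a denominator of $\rho$, and let $\tilde K=\epsilon^{-\rho}K$. Orders are still measured in $\epsilon$. The characteristic coefficients $\tilde a_k=\epsilon^{-\rho k}a_k$ of $\tilde K$ lie in $\mathbb R[[\tau]]$, and at least one has order zero. By Cayley–Hamilton,

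$$\tilde K^\ell=\sum_{k=0}^{o-1}c_{\ell,k}\tilde K^k,\qquad c_\ell\in\mathbb R[[\tau]]^o,\qquad c_{\ell+1}=\Lambda c_\ell,\tag{7}$$

where $\Lambda$ is the companion matrix. Hence

$$\kappa_\ell-\rho\ell\ \ge\ \min_{0\le k<o}(\kappa_k-\rho k)\ \ge\ -(o-1)(\rho-\kappa_1).$$

Suppose that $\tilde K^\ell$ had positive order for some $\ell\ge1$. Then its eigenvalues, in the field of complex Puiseux series, would all have positive order. The same would hold for the eigenvalues of $\tilde K$, and so for every $\tilde a_k$. This contradiction proves (4).

By (4), the number $\kappa_\ell-\rho\ell$ is determined by which of finitely many coefficients vanish, namely those of the nonpositive powers of $\tau$ in the entries of $\tilde K^\ell$. By (7), each of these is a fixed real linear function of $c_\ell$ modulo a fixed power of $\tau$. That residue evolves under a linear map of a finite-dimensional real space.

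The Skolem–Mahler–Lech theorem [14] states that the zero set of a real linear recurrent sequence is the union of a finite set and finitely many arithmetic progressions. Each vanishing pattern is therefore eventually periodic, and so is $\kappa_\ell-\rho\ell$.

(c) Necessity follows from (b) and Section II-C. For sufficiency, put $k_0=0$. Whenever $k_{a+1}$ is finite, put $\beta_a=k_{a+1}-k_a\ge1$.

If all terms are finite, choose $L$ such that $\beta_{a+P}=\beta_a$ for $a\ge L$. Take a basis $v_0,\dots,v_{L+P-1}$, and set $v_a=v_{a-P}$ for $a\ge L+P$. Define $Kv_a=\epsilon^{\beta_a}v_{a+1}$, which is consistent for all $a$. Then

$$K^\ell v_a=\epsilon^{k_{a+\ell}-k_a}v_{a+\ell}.$$

The exponent is at least $k_\ell$, with equality at $a=0$. So $\operatorname{ord}K^\ell=k_\ell$.

If some term is infinite, so are all later terms. Let $L\ge0$ be the last index with $k_L$ finite. Use a basis $v_0,\dots,v_L$ with the same rule for $a<L$, and with $Kv_L=0$. The same formula holds for $a+\ell\le L$, and $K^\ell v_a=0$ otherwise. Again $\operatorname{ord}K^\ell=k_\ell$.

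In either case, realize $H=[K\ \ \epsilon I]$ and take $\Gamma=[I\ \ 0]^T$. Then $r=1$. Moreover $CB$ has full row rank, and hence so does $C$. ∎

### C. Theorem 3: Exact Order for Detection and Isolation

Put $\Phi_F(z)=E_S(I-zG)^{-1}F$. The space $\operatorname{im}\Theta_\ell(F)$ consists of the coefficient vectors of $\Phi_Fu$ modulo $z^{\ell+1}$, for $u\in\mathbb R[[z]]^N$. By truncation, the spaces for $F$ and $F'$ differ for every $\ell\ge\sigma$.

(a) By (6), and because $Y^+$ ranges over $\mathcal Y^N$,

$$\mathcal J_F=z\,\Phi_F\,\mathcal Y^N.$$

Let $L\geq0$ be the largest integer with $\kappa_L\le M$. Then $z^{L+1}\mathcal Y=0$. Also $z^L\mathcal Y\ne0$: choosing $x$ with $Q_LCx\ne0$, the series $K^LC(I-\epsilon A)^{-1}x$ has order $\kappa_L\le M$. The Jordan decomposition of $z$ on $\mathcal Y$ therefore gives

$$\mathcal Y\cong\bigoplus_a\mathbb R[z]/(z^{n_a+1}),\qquad\max_an_a=L.$$

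This decomposition does not depend on $F$, and $\mathcal J_F$ splits along it. Its $a$-th summand is zero if $n_a=0$. Otherwise it is $z$ times the set of vectors $\Phi_Fu$ modulo $z^{n_a}$, which is a copy of $\operatorname{im}\Theta_{n_a-1}(F)$.

Thus $\mathcal J_F\ne\mathcal J_{F'}$ exactly when $n_a-1\ge\sigma$ for some $a$. This means $L\ge\sigma+1$, or equivalently $M\ge\kappa_{\sigma+1}$.

(b) Suppose the spaces are distinct and $F$ is the true failure. The rule can err only if the signature also lies in another space $\mathcal J_{F'}$ of no larger dimension. Such a space meets $\mathcal J_F$ in a proper subspace of $\mathcal J_F$. The preimage of this intersection is a proper subspace of operating points.

Conversely, suppose $\mathcal J_F=\mathcal J_{F'}=\mathcal J$. By Fubini's theorem, a subset of $\mathcal J$ has null preimage under a linear surjection only if it is null in $\mathcal J$. A valid rule would therefore return $F$ almost everywhere on $\mathcal J$, and also $F'$ almost everywhere on $\mathcal J$. This is impossible, including when $\mathcal J=\{0\}$.

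(c) We use the classical invariant subspace recursion [15]. Let $\mathcal W_\ell$ be the set of $v\in\mathbb R^N$ such that $E_S(I-zG)^{-1}v\equiv\Phi_Fu\pmod{z^\ell}$ for some $u$. Then $\mathcal W_0=\mathbb R^N$. Write $u=u_0+zu'$ and $v'=v-Fu_0$, and use

$$(I-zG)^{-1}v'=v'+z(I-zG)^{-1}Gv'.$$

This gives

$$\mathcal W_{\ell+1}=\operatorname{im}F+\{v'\in\ker E_S:\ Gv'\in\mathcal W_\ell\}.$$

The subspaces decrease, and they stay constant once two consecutive ones agree. Hence they are constant from $\ell=N$ on.

Now $\operatorname{im}\Theta_\ell(F')\subseteq\operatorname{im}\Theta_\ell(F)$ is equivalent to $\operatorname{im}F'\subseteq\mathcal W_{\ell+1}$. So inclusion for $\ell=N-1$ implies inclusion for all $\ell$. Exchanging $F$ and $F'$ completes the proof. ∎

### D. Theorem 4: Separation Index from Path Lengths

Here orders are taken in $z$. Let $\phi_i=E_S(I-zG)^{-1}e_i$. For a single-link failure with head $i$, the vectors $\Phi_Fu$ are exactly the multiples of $\phi_i$ by scalar power series. So $\sigma(F,F')$ is the least $\ell$ for which $\phi_i$ and $\phi_{i'}$ have different sets of multiples modulo $z^{\ell+1}$. By (1), $\operatorname{ord}\phi_i=d_i$. This proves $\sigma(F,0)=d_i$, (a) and (b).

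For (c), let $d=d_i$ and choose $p\in S$ with $\operatorname{ord}\phi_{pi}=d$. Put

$$\alpha=\phi_{pi'}/\phi_{pi}\in\mathbb R[[z]],\qquad\psi=\phi_{i'}-\alpha\phi_i,\qquad\theta=\operatorname{ord}\psi\ge d.$$

Let $\mu$ be the least order of a $2\times2$ minor of $[\phi_i\ \phi_{i'}]$, with $\mu=\infty$ if there is no nonzero minor. These minors equal those of $[\phi_i\ \psi]$, and $\psi_p=0$. Hence $\mu=d+\theta$.

Modulo $z^\theta$, the two vectors have the same multiples. Indeed, if $\theta=d$ they both vanish, and if $\theta>d$ then $\alpha$ is a unit because $\operatorname{ord}\phi_{i'}=d$. If $\theta$ is finite, $\phi_{i'}$ is not a multiple of $\phi_i$ modulo $z^{\theta+1}$, since otherwise every minor would have order above $d+\theta$. Therefore $\sigma=\theta=\mu-d$.

It remains to compare $\mu$ with $\lambda$, as in [9]. By the Schur complement formula, the minor in rows $p,p'$, multiplied by $\det(I-zG)$, equals

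$$\det\begin{pmatrix}I-zG&[e_i\ e_{i'}]\\ [e_p\ e_{p'}]^T&0\end{pmatrix}=\sum_\Pi\pm z^{|\Pi|}\,g_\Pi\,\det\big((I-zG)_{\setminus\Pi}\big).$$

Here $\Pi$ ranges over the pairs of disjoint paths from $\{i,i'\}$ onto $\{p,p'\}$. Its total length is $|\Pi|$, the product of its weights is $g_\Pi$, and the subscript deletes the rows and columns of its nodes. The identity is the permutation expansion of the determinant: the cycles through the two added indices form $\Pi$, and the other cycles permute the remaining nodes.

All principal minors of $I-zG$ have constant term $1$, so $\mu\ge\lambda$. If such pairs $\Pi$ exist, the coefficient of the lowest possible power of $z$ is a signed sum of the monomials $g_\Pi$ over the shortest pairs. Different pairs have different link sets, so this is a nonzero polynomial in the link weights. There are finitely many such polynomials, over all choices of $i,i',p,p'$. Where none vanishes, $\mu=\lambda$ for every $S$. ∎

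### E. Claim 1: Local Form of (L)

We first record two facts.

**(F1)** *No node of $\mathcal T_v^\circ$ is in $S_0$, and every link leaving such a node ends in $\mathcal T_v$.* Otherwise that node would reach $S_0$ while avoiding $v$.

So a path can leave $\mathcal T_v$ only from $v$, and every node of $\mathcal T_v$ reaches $v$ inside $\mathcal T_v$. It follows that $\mathcal U_v$ consists of the nodes of $\mathcal T_v^\circ$ that cannot reach $S$ inside $\mathcal T_v^\circ$. In particular, $\mathcal U_v$ depends only on $S\cap\mathcal T_v^\circ$.

**(F2)** *Let $a\in\mathcal T_v^\circ$ and $x\in\mathcal T_a^\circ$. Then $x\in\mathcal U_v$ if and only if $a\in\mathcal U_v$ and $x\in\mathcal U_a$.* The forward direction holds because $x$ reaches $a$ inside $\mathcal T_a\subseteq\mathcal T_v^\circ$. In the other direction, every path from $x$ to $S$ visits $a$ and then $v$.

By (F2), if every node of $\mathcal T_v$ is unbranched, then $\mathcal U_v\cup\{v\}$ is a subtree in which each node has at most one child. It therefore equals $[v,u]$ for some $u$.

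Suppose that all nodes are unbranched, and that $i\ne i'$ have no disjoint paths to $S$. By Menger's theorem, one node $v$ meets all paths from $\{i,i'\}$ to $S$. So $i,i'\in\mathcal U_v\cup\{v\}=[v,u]$, and we may assume that $i'$ is an ancestor of $i$. Then $i\in\mathcal U_{i'}$, directly if $i'=v$ and by (F2) otherwise. Hence $d_i>d_{i'}$, and (L) holds.

Conversely, suppose that two children $c,c'$ of $v$ lie in $\mathcal U_v$. On any path from $c$ or $c'$ to $S_0$, the node just before $v$ lies in $\mathcal U_v$. If this were always the same node, it would be a common ancestor of $c$ and $c'$ in $\mathcal T_v^\circ$, which is impossible. So two distinct nodes of $\mathcal U_v$ have links to $v$. Both are at distance $d_v+1$ from $S$, and they have no disjoint paths to $S$. Thus (L) fails. ∎

### F. Claim 2: Recurrence

Fix $v$ and $Z\subseteq\mathcal T_v^\circ$. Call a child $c$ *free* if $c\notin\mathcal U_v$. Call it a *seed* if $c\in Z$, or if $c$ has a link into $\mathcal T_{c'}^\circ\setminus\mathcal U_{c'}$ for some child $c'$. We first show:

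> A child is free if and only if it reaches a seed in $D_v$.

A seed reaches $Z$ inside $\mathcal T_v^\circ$, so it is free. If $c\to c'$ is an arc, then $c$ reaches $c'$ inside $\mathcal T_v^\circ$ by (F1), so $c$ is free whenever $c'$ is.

Conversely, take a path from $c$ to $Z$ inside $\mathcal T_v^\circ$. It can leave $\mathcal T_{c'}$ only from $c'$, so the children it visits form a walk in $D_v$. The last of these children either ends the path, or is followed by a path to $Z$ inside a single $\mathcal T_{c'}^\circ$. In both cases it is a seed.

*Upper bound.* Fix $u$. If $u\ne v$, use an optimal set for $f(c_u,u)$ in $\mathcal T_{c_u}^\circ$. For every child $c$ in $D_{v,u}$, use an optimal set for $f(c)$.

Now treat each sink component $X$ of $D_{v,u}$. If $u\neq v$ and $X$ bypasses $(c_u,u)$, it already contains a seed. Otherwise apply the option that attains its price: add $c$ to $Z$, or replace the set in $\mathcal T_c^\circ$ by an optimal set for $f(c,u')$. Either option creates a seed in $X$. The components are disjoint, so these changes do not interfere, and the total cost is $h(v,u)$.

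Every child in $D_{v,u}$ reaches a sink component and is therefore free. So $v$ is unbranched, and (F2) gives $\mathcal U_v\subseteq[v,u]$. Hence $f(v,u)\le h(v,u)$. Since $f(v,u)\le f(v,u')$ for $u'\in[v,u]$, the upper bound follows.

*Lower bound.* Let $Z$ be feasible for $f(v,u)$. Write $\mathcal U_v\cup\{v\}=[v,u']$, so that $u'\in[v,u]$. For each child $c$, write $\mathcal U_c\cup\{c\}=[c,u_c]$. Then $Z\cap\mathcal T_c^\circ$ costs at least $f(c,u_c)\ge f(c)$. If $u'\ne v$, then $c_{u'}$ is the only child that is not free, and (F2) gives $u_{c_{u'}}=u'$.

Every child in $D_{v,u'}$ is free, so it reaches a seed in $D_v$. The children on such a walk are all free, so the walk stays in $D_{v,u'}$. Consequently each sink component $X$ of $D_{v,u'}$ contains a seed. There are three cases:

- $X$ contains a node $c\in Z$, which costs $\gamma_c\ge\operatorname{pr}(X)$.
- $u'\ne v$ and $X$ bypasses $(c_{u'},u')$, so $\operatorname{pr}(X)=0$.
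- $X$ bypasses $(c,u_c)$ for a child $c$ in $D_{v,u'}$. Then $c\in X$, because $X$ is a sink component, and $f(c,u_c)-f(c)\ge\operatorname{pr}(X)$.

These extra costs arise in disjoint subtrees for different components, so they add. The cost of $Z$ is therefore at least $h(v,u')$. ∎

### G. Theorem 5: Optimal Placement in Polynomial Time

By Claim 1 and (F1), the least cost of a locating set containing $S_0$ is

$$\sum_{\omega\in S_0}\gamma_\omega+\sum_{v\text{ a root of the forest}}f(v).\tag{8}$$

Every locating set contains some $S_0$. It remains to show that (8) can be minimized separately over the sink components.

Let $\omega\in S_0$ lie in the sink component $\Omega$. Then $\omega$ is a root, and $\mathcal T_\omega$ is the set of nodes from which no other sink component is reachable. Indeed, a path to another sink component never enters $\Omega$. No link leaves $\mathcal T_\omega$, so this tree and $f(\omega)$ depend on $\omega$ alone.

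The other trees consist of nodes outside all sink components. One such node dominates another exactly when it meets every path from the latter to the union of the sink components. These trees and their values of $f$ are therefore independent of $S_0$. Hence Routine 1 minimizes (8).

For the running time, a forest can be found by $N$ graph searches in $O(N^3)$ operations. At a node with $m_v$ children, tabulating which child bypasses which pair takes $O(m_vN^2)$ operations. For each $u$, the sink components and their prices then take $O(m_vN)$ operations, and the minimum in Claim 2 takes $O(N)$. Since $\sum_vm_v\le N$, one forest costs $O(N^3)$ in total. The routine processes at most $N+1$ forests, and it recovers optimal sets from the stored minimizers. ∎
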